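# The Optimal Loss Tail for Gradient Descent on Separable Data without a Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the classification error of unregularized gradient descent on linearly separable data in a Hilbert space, without assuming a margin. For every smooth convex loss whose derivative is negative and tends to zero, we determine the worst-case margin-weighted error up to a numerical constant, for every number of steps $T$ and sample size $n$.

We then characterize the losses with which gradient descent is consistent on all separable distributions without early stopping. No loss that is bounded below qualifies. In contrast, a loss with tail $-\log(1+u)$ has weighted error $O(1/\sqrt T+1/\sqrt n)$ on every separable distribution and at every time. This rate is minimax optimal for $T\ge n$, and only logarithmic tails attain it at all such times.

More generally, suppose the inverse margin has a bounded moment of order $\kappa$. Then gradient descent attains the minimax zero-one error $n^{-\kappa/(2+\kappa)}$ without early stopping if and only if $|\ell'(u)|=\Theta(u^{-1-\kappa})$.

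## 1 Introduction

Gradient descent (GD) on separable data is the standard example of a method that generalizes with neither regularization nor early stopping. With the logistic loss, its direction tends to the max-margin separator (Soudry et al., 2018). If the distribution has margin $\gamma$, its zero-one error is $\widetilde O(1/\gamma^2T+1/\gamma^2n)$ (Shamir, 2021). Schliserman and Koren (2023) proved matching upper and lower bounds on the surrogate risk for general smooth losses. Their bounds depend on the tail of the loss, and they improve as the tail gets lighter.

These guarantees need a margin, which is a much stronger assumption than separability. Consider a Laplace or Matérn kernel on $\mathbb R^d$. Whenever the two classes are concentrated on disjoint open sets, a suitably weighted sum of smooth bumps separates them in feature space. But there is no margin once the supports of the classes touch.

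This leaves two questions. Does separability alone protect GD from overfitting? And which loss should one use when there is no margin? The second is a version of a question of Ji et al. (2020), who asked what the choice of tail implies for sample complexity.

### 1.1 Our contributions

We answer both questions. Without a margin, no learner has a distribution-free rate in zero-one error. We therefore also use the *weighted error*, which charges each mistake its distance from the true separating hyperplane. On any fixed separable distribution, one error tends to zero if and only if the other does.

Let $\eta$ be the step size, let $\tau=\eta T$, and let $\rho(t)$ solve $\rho=t|\ell'(\rho)|$. We prove that the worst-case expected weighted error of GD is, up to a numerical constant,

$$
\min\Big\{1,\ \sup_{0<s\le1}\frac{\rho(s^2\tau)}{s\,n\,\rho(\tau/n)}\Big\}.
$$

This is tight for each individual loss. We give an analogous bound on the zero-one error when the inverse margin has a bounded $\kappa$-th moment. Table 1 lists examples.

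| Loss tail | Weighted error, no margin assumption, $\tau\ge n$ | Zero-one error, moment of order $\kappa$, worst $\tau\ge n$ |
|---|---|---|
| $-\log(1+u)$ | $\Theta(n^{-1/2})$ | $\Theta\big(n^{-\frac{\kappa}{2+2\kappa}}\big)$ |
| $(1+u)^{-\alpha}$ | $\Theta\big(n^{-1/2}(\tau/n)^{\frac{\alpha}{4+2\alpha}}\big)$ | $\Theta\big(n^{-\frac{\kappa}{1+\kappa}\left(1-\frac{\max\{1,\alpha/\kappa\}}{2+\alpha}\right)}\big)$ |
| logistic | $\Theta\big(\frac{\sqrt\tau}{n\log(1+\tau/n)}\big)$ | $\widetilde\Theta\big(n^{-\frac{\kappa-1}{\kappa+1}}\big)$ |
| *minimax rate* | $\Theta(n^{-1/2})$ | $\Theta\big(n^{-\frac{\kappa}{2+\kappa}}\big)$ |

*Table 1: Worst-case expected errors of GD. Every entry is capped at a constant.*

The first row is attained by the *logarithmic loss*

$$
\ell_{\log}(u)=\begin{cases}-\log(1+u)&u\ge0,\\-u&u<0.\end{cases}
$$

GD with this loss eventually fits every separable sample, and its error bound does not deteriorate afterwards. The loss is unbounded below, and this is necessary. Every loss that is bounded below overfits some fixed separable distribution in zero-one error.

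The reason is that a light tail lets a few examples near the boundary dominate the gradient. They push the iterate in a direction that harms the other examples, which are then fitted by memorization. A heavier tail keeps well-classified examples influential, but it gives the examples near the boundary less weight. The best balance occurs when the tail of the loss matches the tail of the inverse margin.

***Summary of contributions.***

- We prove margin-free upper bounds for every loss, $T$ and $n$ (Section 3).
- We prove matching lower bounds (Section 4). They hold for every loss in weighted error, and for losses satisfying a doubling condition in zero-one error.
- We identify, among all losses, those that are minimax optimal without early stopping and those that are consistent without early stopping (Section 5).
- For the logarithmic loss, we also treat multi-pass stochastic gradient descent (SGD) and give a high-probability bound for all $T$ simultaneously (Appendix A).

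### 1.2 Additional related work

***Unregularized gradient methods on separable data.*** The closest works are Shamir (2021) and Schliserman and Koren (2022, 2023, 2025), all of which assume a margin and a nonnegative loss. We take from them the program of expressing risk through the tail of the loss. Nacson et al. (2019) and Ji et al. (2020) showed that heavy tails can lead GD away from the max-margin direction. Margin-distribution bounds, made tight by Larsen and Schalburg (2025), certify a given predictor but do not say which margins GD attains.

***Early stopping.*** Ji, Li and Telgarsky (2021), Wu et al. (2025) and Buna, Liu and Rebeschini (2026) give guarantees for early-stopped GD on noisy data. Our data are noiseless, and we ask for guarantees at all sufficiently late times.

***Alternatives to the maximum margin.*** The analytic center machine (Trafalis and Malyscheff, 2002) uses a logarithmic barrier on the margins. Distance-weighted discrimination (Marron, Todd and Ahn, 2007) minimizes the sum of inverse margins. The idea of using such objectives is theirs. To our knowledge, the guarantees and characterizations below are new.

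***Techniques.*** Bounding leave-one-out mistakes by expansion coefficients goes back to Jaakkola and Haussler (1999); see also Zhang (2003). We combine this with the nonexpansiveness argument of Hardt, Recht and Singer (2016) and the perceptron argument of Novikoff (1962). Our lower bounds use nearly opposing examples, as in Shamir (2021) and Schliserman and Koren (2023). They also give examples private coordinates, a device from the benign overfitting literature (e.g., Shamir, 2022).

## 2 Problem Setup

Let $\mathcal H$ be a separable, infinite-dimensional Hilbert space. We identify a labeled example $(x,y)\in\mathcal H\times\{\pm1\}$ with $z=yx$. The distribution $\mathcal D$ of $z$ is supported in the unit ball.

**Assumption 1 (separability).** There is a unit vector $w^*$ such that $\gamma(z):=w^*\cdot z>0$ almost surely.

We regard $w^*$ as part of the problem instance. The zero-one error and the weighted error are

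$$
\operatorname{err}(w)=\Pr(w\cdot z\le0),\qquad W(w)=\mathbb E\big[\gamma(z)\mathbf 1\{w\cdot z\le0\}\big].
$$

For every $s>0$ they satisfy

$$
W(w)\le\operatorname{err}(w)\le\Pr(\gamma(z)\le s)+W(w)/s.\tag{1}
$$

To obtain zero-one rates, we use a moment condition in the spirit of Tsybakov (2004).

**Definition 1.** Fix $\kappa>0$ and $M\ge2^{1+\kappa}$. The class $\mathcal P_\kappa$ consists of the separable distributions with $\mathbb E[\gamma(z)^{-\kappa}]\le M$. The class $\mathcal P_0$ consists of all separable distributions.

### 2.1 Loss functions

Throughout, a *loss* is a convex function $\ell:\mathbb R\to\mathbb R$ such that $g:=-\ell'$ is positive, $\beta$-Lipschitz, and tends to zero at $+\infty$. We do not require $\ell$ to be bounded below.

The map $u\mapsto u/g(u)$ is an increasing bijection of $(0,\infty)$. Let $\rho$ be its inverse, so that $\rho(t)=t\,g(\rho(t))$. Since $g$ is nonincreasing, we have two facts that we use repeatedly:

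- $x-t\,g(x)$ has the same sign as $x-\rho(t)$;
- $\rho(t)\le\rho(ct)\le c\rho(t)$ for $c\ge1$.

**Definition 2.** For $\kappa\ge0$, $\tau>0$ and $n\ge1$, let $I_\kappa=\{s\in(0,1]:s^\kappa\ge1/n\}$ and

$$
\theta=\rho(\tau/n),\qquad r_\kappa(\tau)=\sup_{s\in I_\kappa}\frac{\rho(s^{2+\kappa}\tau)}{s},\qquad \Delta_\kappa=\frac{r_\kappa(\tau)}{n\theta}.
$$

Informally, $r_\kappa(\tau)$ is the largest norm GD can reach, and $\theta$ is the weight it spends on memorizing one example. Note that $r_0$ does not depend on $n$.

Put $H_\kappa(u)=u^{1+\kappa}g(u)$. If $u=\rho(s^{2+\kappa}\tau)$, then $(u/s)^{2+\kappa}=\tau H_\kappa(u)$. Likewise $\theta^{2+\kappa}=(\tau/n)H_\kappa(\theta)$. Hence

$$
\frac{u}{sn\theta}=n^{-\frac{1+\kappa}{2+\kappa}}\Big(\frac{H_\kappa(u)}{H_\kappa(\theta)}\Big)^{\frac1{2+\kappa}},
\qquad
r_0(\tau)^2=\tau\max_{0<u\le\rho(\tau)}H_0(u).\tag{2}
$$

### 2.2 Gradient Descent

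Given i.i.d. examples $z_1,\dots,z_n$, write $\gamma_i=\gamma(z_i)$ and $\widehat L(w)=\frac1n\sum_i\ell(w\cdot z_i)$. GD starts at $w_0=0$ and iterates

$$
w_{t+1}=w_t-\eta\nabla\widehat L(w_t)=w_t+\frac\eta n\sum_{i=1}^n g(w_t\cdot z_i)z_i .
$$

It returns $w_T$. We always assume $0<\eta\le1/(2\beta)$ and write $\tau=\eta T$.

## 3 Risk Upper Bounds

Our first result holds for every loss and at every time.

**Theorem 1.** *For every loss, all $n,T\ge1$ and every separable distribution,*

$$
\mathbb E\,W(w_T)\le16\,\Delta_0 .
$$

*If $\mathcal D\in\mathcal P_\kappa$ with $\kappa>0$, then $\mathbb E\operatorname{err}(w_T)\le C\Delta_\kappa^{\kappa/(1+\kappa)}$, where $C$ depends only on $\kappa$ and $M$.*

**Corollary 1.** *With the logarithmic loss and $\eta\le1/2$, every separable distribution satisfies*

$$
\mathbb E\,W(w_T)\le\frac{16}{\sqrt{\eta T}}+\frac{16}{\sqrt n}.
$$

*Proof.* Here $\rho(t)(1+\rho(t))=t$. Thus $\rho(t)\le\sqrt t$, which gives $r_0(\tau)\le\sqrt\tau$. Also $1/\theta=(1+\theta)n/\tau\le n/\tau+\sqrt{n/\tau}$. Substitute both bounds into Theorem 1. ∎

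To prove the theorem, we first bound the norm of the last iterate and the norm of its gradient. We then show that each leave-one-out mistake contributes a definite amount to one of these two quantities. The argument never uses the value of the training loss.

### 3.1 Preliminaries: Smooth Convex Functions

All iterates lie in the span of the sample, so the following finite-dimensional fact suffices.

**Proposition 1** (Nesterov, 2004, Theorem 2.1.5). *If $F$ is convex and $\nabla F$ is $(1/\eta)$-Lipschitz, then for all $x,y$,*

$$
F(x)\ge F(y)+\nabla F(y)\cdot(x-y)+\tfrac\eta2\|\nabla F(x)-\nabla F(y)\|^2 .
$$

Adding this inequality to its version with $x$ and $y$ exchanged shows that $w\mapsto w-\eta\nabla F(w)$ is nonexpansive. In particular, gradient norms do not increase along GD.

### 3.2 Properties of Gradient Descent

The first lemma compares GD with a regularized minimizer. The bound on the iterate appears in Wu et al. (2025). The gradient term comes from a potential of the kind used by Taylor and Bach (2019).

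**Lemma 1.** *Let $F$ be as in Proposition 1, and let $v_t$ be the iterates of GD on $F$ from $v_0=0$. Let $\tilde w$ minimize $F(w)+\|w\|^2/(2\tau)$. Then*

$$
\|v_T\|+\tau\|\nabla F(v_T)\|\le4\|\tilde w\| .
$$

*Proof.* Write $F_t=F(v_t)$ and $\nabla_t=\nabla F(v_t)$. Proposition 1 gives

$$
F_t-F_{t+1}\ge\tfrac\eta2\big(\|\nabla_t\|^2+\|\nabla_{t+1}\|^2\big).
$$

Hence $F_{t+1}\ge F_T+\eta(T-t-1)\|\nabla_T\|^2$ for $t<T$. By convexity,

$$
\begin{aligned}
\|v_t-\tilde w\|^2-\|v_{t+1}-\tilde w\|^2
&\ge2\eta(F_t-F(\tilde w))-\eta^2\|\nabla_t\|^2\\
&\ge2\eta(F_{t+1}-F(\tilde w))+\eta^2\|\nabla_{t+1}\|^2\\
&\ge2\eta(F_T-F(\tilde w))+\eta^2(2T-2t-1)\|\nabla_T\|^2 .
\end{aligned}
$$

Since $\nabla F(\tilde w)=-\tilde w/\tau$, convexity also gives $\tau(F_T-F(\tilde w))\ge-\tilde w\cdot(v_T-\tilde w)$. Summing over $t<T$ and rearranging,

$$
\|v_T-2\tilde w\|^2+\tau^2\|\nabla_T\|^2\le2\|\tilde w\|^2 .
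$$

Therefore $\|v_T-2\tilde w\|+\tau\|\nabla_T\|\le2\|\tilde w\|$, and the claim follows. ∎

Next we bound the regularized minimizer by reducing to one dimension.

**Lemma 2.** *Let $N\in\{n,n+1\}$ and $F(w)=\frac1n\sum_{i\le N}\ell(w\cdot z_i)$, where all $\gamma_i>0$. Then $\|\tilde w\|\le4r_0(\tau)$. For $\kappa>0$, also*

$$
\|\tilde w\|\le6\,Q^{1/\kappa}r_\kappa(\tau),\qquad\text{where } Q=\frac1n\sum_{i\le N}\gamma_i^{-\kappa}\ge1 .
$$

*Proof.* We have $\tilde w=\sum_ib_iz_i$ with $b_i=\frac\tau ng(\tilde w\cdot z_i)>0$. Thus $\|\tilde w\|\ge w^*\cdot\tilde w=\sum_ib_i\gamma_i>0$. Put $x=\|\tilde w\|/2$ and $c_i=\tilde w\cdot z_i/\|\tilde w\|$, so that $\sum_ib_ic_i=2x$.

The indices with $c_i<\gamma_i/2$ contribute at most $x$ to this sum. For these, set $s_i=1$. For the others, set $s_i=\min\{2c_i,1\}$, so that $c_i\le s_i$ and $\tilde w\cdot z_i\ge s_ix$. In all cases $s_i\in[\gamma_i,1]$, and

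$$
x\le\frac\tau n\sum_{i\le N}s_i\,g(s_ix).\tag{3}
$$

Since $N\le2n$, some $s=s_i$ satisfies $sx\le2s^2\tau g(sx)$. Hence $sx\le2\rho(s^2\tau)$, so $x\le2r_0(\tau)$.

For $\kappa>0$, put $\bar s_i=\min\{1,Q^{1/\kappa}s_i\}\ge s_i$. Then $\bar s_i^{-\kappa}\le\max\{1,\gamma_i^{-\kappa}/Q\}$. Consequently $\bar s_i\in I_\kappa$ and $\frac1n\sum_i\bar s_i^{-\kappa}\le3$. By (3), some index satisfies $x\le3\tau\bar s_i^{\kappa}s_ig(s_ix)$. For that index,

$$
s_ix\le\rho(3\bar s_i^{2+\kappa}\tau)\le3\bar s_i\,r_\kappa(\tau)\le3Q^{1/\kappa}s_i\,r_\kappa(\tau).\qquad∎
$$

Together, the two lemmas give

$$
\|w_T\|+\tau\|\nabla\widehat L(w_T)\|\le16\,r_0(\tau).\tag{4}
$$

Taking the inner product of the gradient with $w^*$ yields

$$
\frac1n\sum_{i=1}^n\gamma_i\,g(w_T\cdot z_i)\le\frac{16\,r_0(\tau)}\tau=16\sup_{0<s\le1}s\,g(\rho(s^2\tau))\xrightarrow[\tau\to\infty]{}0.\tag{5}
$$

The limit holds because the supremum is at most $\max\{\epsilon g(0),g(\rho(\epsilon^2\tau))\}$ for every $\epsilon>0$. A misclassified example has $g(w_T\cdot z_i)\ge g(0)$, so GD eventually fits the whole sample, with any loss.

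### 3.3 Proof of Theorem 1

Draw $N=n+1$ examples. Let $w^{(i)}_t$ denote GD on the sample with $z_i$ removed, and let $E=\{i:w_T^{(i)}\cdot z_i\le0\}$. By exchangeability,

$$
\mathbb E\,W(w_T)=\frac1N\mathbb E\sum_{i\in E}\gamma_i,\qquad \mathbb E\operatorname{err}(w_T)=\frac{\mathbb E|E|}N .
$$

Let $v_t$ denote GD on $F(w)=\frac1n\sum_{i\le N}\ell(w\cdot z_i)$, whose gradient is $2\beta$-Lipschitz. Define

$$
a_i=\frac\eta n\sum_{t<T}g(v_t\cdot z_i),\qquad b_i=\frac\tau ng(v_T\cdot z_i).
$$

A step of $v_t$ consists of the nonexpansive map that defines $w^{(i)}_t$, plus the term $\frac\eta ng(v_t\cdot z_i)z_i$. Hence $\|v_T-w_T^{(i)}\|\le a_i$.

For $i\in E$, this gives $v_T\cdot z_i\le a_i$. So either $a_i\ge\theta$, or $b_i\ge\frac\tau ng(\theta)=\theta$. By Lemma 1,

$$
\theta\sum_{i\in E}\gamma_i\le\sum_{i\le N}(a_i+b_i)\gamma_i=w^*\cdot\big(v_T-\tau\nabla F(v_T)\big)\le4\|\tilde w\|.\tag{6}
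$$

The first claim now follows from Lemma 2.

Let $\kappa>0$. By (6) and Lemma 2, $\frac1n\sum_{i\in E}\gamma_i\le24Q^{1/\kappa}\Delta_\kappa$. Define

$$
E'=\{i\in E:\gamma_i^{-\kappa}\le n\},\qquad Q'=\frac1n\sum_{i\le N}\gamma_i^{-\kappa}\mathbf 1\{\gamma_i^{-\kappa}\le n\}.
$$

Markov's inequality gives $\mathbb E|E\setminus E'|\le2M$. Hölder's inequality gives

$$
\frac{|E'|}n\le\Big(\frac1n\sum_{i\in E'}\gamma_i\Big)^{\frac\kappa{1+\kappa}}(Q')^{\frac1{1+\kappa}}\le(24\Delta_\kappa)^{\frac\kappa{1+\kappa}}(QQ')^{\frac1{1+\kappa}} .
$$

The variable $Q'$ is a sum of independent $[0,1]$-valued variables, and $\mathbb EQ'\le\mathbb EQ\le2M$. Thus $\mathbb Ee^{Q'}\le e^{4M}$. A second application of Hölder's inequality shows that

$$
\mathbb E(QQ')^{\frac1{1+\kappa}}\le(\mathbb EQ)^{\frac1{1+\kappa}}\big(\mathbb E(Q')^{1/\kappa}\big)^{\frac\kappa{1+\kappa}},
$$

which is bounded in terms of $\kappa$ and $M$. Finally, taking $s=1$ in Definition 2 shows $\Delta_\kappa\ge1/n$. The term $2M/N$ is therefore absorbed in the claimed bound. ∎

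## 4 Risk Lower Bounds

We now show that Theorem 1 is tight, one loss at a time.

**Theorem 2.** *There is a numerical constant $c>0$ such that, for every loss and all $n,T\ge1$, some separable distribution satisfies*

$$
\mathbb E\,W(w_T)\ge c\min\{1,\Delta_0\}.
$$

*If $\kappa>0$ and $g(u/2)\le Kg(u)$ for all $u>0$, then some $\mathcal D\in\mathcal P_\kappa$ satisfies*

$$
\mathbb E\operatorname{err}(w_T)\ge c_{\kappa,K}\min\{1,\Delta_\kappa\}^{\kappa/(1+\kappa)}.
$$

Both parts follow from the next lemma, which needs the doubling condition at only one point.

**Lemma 3.** *Let $\kappa\ge0$, $s\in I_\kappa$ and $u=\rho(s^{2+\kappa}\tau)$. Suppose $g(u/2)\le Kg(u)$, and put $\delta=\min\{1,u/(sn\theta)\}$. Then some $\mathcal D\in\mathcal P_\kappa$ in dimension $2n^2+3$ satisfies*

$$
\mathbb E\,W(w_T)\ge c\,\delta,\qquad\mathbb E\operatorname{err}(w_T)\ge c\,\delta^{\kappa/(1+\kappa)},
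$$

*where $c>0$ depends only on $\kappa$ and $K$.*

The construction has a *hard* example near the boundary, which pushes the iterate along $e_1$ throughout training. It also has many *memorizable* examples that oppose $e_1$, each with a private coordinate. We show that the coordinates they share never catch up with the hard example. Unseen memorizable examples are therefore misclassified.

*Proof.* Note that $K\ge1$. Set

$$
s_1=\frac{s}{\sqrt{24K}},\qquad c_1=\tfrac14(24K)^{-\frac{1+\kappa}2},\qquad\sigma=\Big(\frac{c_1\delta}{120}\Big)^{\frac1{1+\kappa}}\le\frac13 .
$$

Take orthonormal vectors $e_1,e_2,e_3,\xi_1,\dots,\xi_{2n^2}$, and let

$$
z=\begin{cases}
s_1e_1&\text{with probability }p=s_1^\kappa/2,\\
\sigma(2e_2-e_1)+\frac12\xi_j,\ \ j\text{ uniform}&\text{with probability }\epsilon=\sigma^\kappa/2,\\
e_3&\text{otherwise.}
\end{cases}
$$

All norms are at most one. For $w^*=(e_1+e_2+e_3)/\sqrt3$, the three margins are $s_1/\sqrt3$, $\sigma/\sqrt3$ and $1/\sqrt3$. Thus $\mathbb E\gamma^{-\kappa}\le2\cdot3^{\kappa/2}\le2^{1+\kappa}$, and $\mathcal D\in\mathcal P_\kappa$.

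*The sample.* Let the sample contain $qn$ hard examples and $k$ memorizable ones. Put $\lambda=np\ge\frac12(24K)^{-\kappa/2}$. The Paley–Zygmund and Markov inequalities give

$$
\Pr\big(\lambda/2\le qn\le8(1+\lambda)\big)\ge\frac\lambda{4(1+\lambda)}-\frac\lambda{8(1+\lambda)}=\frac\lambda{8(1+\lambda)} .
$$

On this event $s_1^\kappa/4\le q\le12s^\kappa$, because $ns^\kappa\ge1$.

Conditionally on $q$, the mean of $k$ is at most $2n\epsilon$, and two memorizable examples share an index $j$ with probability at most $1/4$. So with conditional probability at least $1/2$, we have $k\le8n\epsilon$ and all indices are distinct. We work on the intersection of these events. Its probability is bounded below in terms of $\kappa$ and $K$.

*The dynamics.* By symmetry, the memorizable training examples have a common coefficient $a_t$ in $w_t$. Let $D_te_1$ be the total contribution of the hard examples. The inner products of $w_t$ with a hard example, an unseen memorizable example and a seen one are, respectively,

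$$
y_t=s_1(D_t-k\sigma a_t),\qquad\mu_t=\sigma(5k\sigma a_t-D_t),\qquad m_t=\mu_t+a_t/4 .
$$

The updates are $D_{t+1}=D_t+\eta qs_1g(y_t)$ and $a_{t+1}=a_t+\frac\eta ng(m_t)$. We claim that $\mu_T<0$. This is immediate if $k=0$, so let $k\ge1$.

We have $y_{t+1}\le y_t+\eta qs_1^2g(y_t)$, and the right-hand side is nondecreasing in $y_t$. By induction, for $t\le T$,

$$
y_t\le\frac u2+t\eta qs_1^2\,g(u/2)\le\frac u2+\frac12s^{2+\kappa}\tau g(u)=u .
$$

Consequently,

$$
D_{t+1}-D_t\ge\frac{\eta s_1^{1+\kappa}}4g(u)=\frac{c_1u}{sT}\ge\frac{c_1\delta n\theta}T\ge\frac{30k\sigma\theta}T.\tag{7}
$$

Also $m_{t+1}-m_t\le(5k\sigma^2+\frac14)\frac\eta ng(m_t)\le\eta g(m_t)$. Since $\eta\beta\le1/2$, it follows that $g(m_t)\le2g(m_{t+1})$.

Suppose that $\mu_T\ge0$. Then $a_T\ge6\theta$ by (7). We show by backward induction that

$$
\mu_t\ge0\qquad\text{and}\qquad a_t\ge4\theta+2\theta t/T .
$$

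If this holds at time $t+1$, then $m_{t+1}\ge\theta$. Hence $a_{t+1}-a_t\le2\eta g(\theta)/n=2\theta/T$. Together with (7), this also gives $\mu_t\ge\mu_{t+1}\ge0$, completing the step. At $t=0$ we obtain $0=a_0\ge4\theta$, a contradiction.

Thus $\mu_T<0$, and all unseen memorizable examples are misclassified. They have mass at least $\epsilon/2=\sigma^\kappa/4$ and margin $\sigma/\sqrt3$. Both bounds follow from the definition of $\sigma$. ∎

*Proof of Theorem 2.* For $\kappa=0$, let $u$ maximize $H_0$ on $(0,\rho(\tau)]$. By (2), the corresponding $s$ attains $r_0(\tau)$. Since $H_0(u/2)\le H_0(u)$, Lemma 3 applies with $K=2$. For $\kappa>0$, apply Lemma 3 at the $s$ that attains $r_\kappa(\tau)$. ∎

## 5 Losses That Need No Early Stopping

### 5.1 Minimax rates

Every learner has worst-case expected weighted error $\Omega(n^{-1/2})$ on $\mathcal P_0$. On $\mathcal P_\kappa$ with $\kappa>0$, every learner has worst-case expected zero-one error $\Omega(n^{-\kappa/(2+\kappa)})$. The standard argument is in Appendix B.

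Fix $\eta$. Call a loss *$\kappa$-optimal* if GD attains the corresponding rate on $\mathcal P_\kappa$ whenever $\eta T\ge n$, with a constant independent of $n$ and $T$.

**Theorem 3.** *For every $\kappa\ge0$, a loss is $\kappa$-optimal if and only if $|\ell'(u)|=\Theta(u^{-1-\kappa})$ as $u\to\infty$.*

In particular, no loss is optimal for two different exponents. By contrast, Theorem 1 and (2) show that the logistic loss stopped at $\eta T=\Theta(n)$ is optimal for all of them. Early stopping is thus unnecessary when $\kappa$ is known, and necessary for adapting to $\kappa$.

*Proof.* The tail condition is equivalent to

$$
\sup_{u>0,\ v\ge\rho(1)}\frac{H_\kappa(u)}{H_\kappa(v)}<\infty .
$$

If it holds and $\tau\ge n$, then $\theta\ge\rho(1)$, and (2) gives $\Delta_\kappa=O(n^{-(1+\kappa)/(2+\kappa)})$. Theorem 1 then gives the required rate.

Suppose it fails. Fix any $R$, and choose $u>0$ and $v\ge\rho(1)$ with $H_\kappa(u)\ge RH_\kappa(v)$. Replacing $u$ by a maximizer of $H_\kappa$ on $(0,u]$, we may assume $g(u/2)\le2^{1+\kappa}g(u)$.

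Let $T=\lceil nv/(\eta g(v))\rceil$. Then $\tau\ge n$, and $\theta\to v$ as $n\to\infty$. Define $s$ by $s^{2+\kappa}\tau=u/g(u)$. Since $s^{2+\kappa}=\Theta(1/n)$, we have $s\in I_\kappa$ for large $n$. By (2), Lemma 3 applies with

$$
\delta\ge(1-o(1))\,R^{\frac1{2+\kappa}}\,n^{-\frac{1+\kappa}{2+\kappa}} .
$$

Its constant depends only on $\kappa$, and $R$ is arbitrary. So the loss is not $\kappa$-optimal. ∎

### 5.2 Consistency

The hard distributions above depend on $n$ and $T$. A loss might fail on them and still be consistent on each fixed distribution. The next theorem characterizes this weaker property, and shows that it already implies a uniform polynomial rate.

**Theorem 4.** *Fix a loss and a step size $\eta\le1/(2\beta)$. The following are equivalent.*

1. *For every separable distribution and every sequence $T_n\to\infty$, we have $\mathbb E\operatorname{err}(w_{T_n})\to0$ as $n\to\infty$.*
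2. *There are $C,c>0$ such that $\mathbb E\,W(w_T)\le C\min\{n,T\}^{-c}$ for all separable distributions and all $n,T$.*
3. *There are $K,\nu>0$ such that*

$$
\frac1K\cdot\frac uv\ \le\ \frac{g(v)}{g(u)}\ \le\ K\Big(\frac uv\Big)^{\nu}\qquad\text{for all }1\le u\le v.\tag{8}
$$

*If they fail, there are a fixed separable distribution and times $T_n\to\infty$ such that $\Pr(\operatorname{err}(w_{T_n})\ge1/160)\to1$ along $n=4^k$. They fail for every loss that is bounded below.*

This failure is due to overfitting. With $T_n=n$, Theorem 1, (1) and (5) give consistency for every loss.

The main task is to prove that (8) is necessary. We show that when it fails, there are times at which GD is close to a multiple of a certain projection onto the cone of separators. We then give a distribution on which such projections misclassify a constant fraction of the examples.

**Lemma 4.** *For all $n$ and $\varepsilon>0$ there is $R_0$, depending only on $n,\varepsilon,\ell,\eta$, with the following property. Take a separable sample of size $n$, a set $J$ of indices with $\gamma_i\ge1/5$, and a vector $h$ with $\|h\|\le1$ and $w^*\cdot h\ge1/5$. Suppose that for $t<T$ the GD steps can be written as*

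$$
w_{t+1}-w_t=\lambda_th+\sum_{i\in J}b_{t,i}z_i+\zeta_t,\qquad\lambda_t\ge0,\quad b_{t,i}\ge0,\quad w^*\cdot\zeta_t\ge0 .
$$

*Suppose also that, for some $\omega\ge0$:*

- *$b_{t,i}=0$ whenever $w_t\cdot z_i>\omega$;*
- *$\sum_t\|\zeta_t\|\le\omega$;*
- *$\Lambda:=\sum_t\lambda_t\ge R_0(1+\omega)$.*

*Then $\|w_T/\Lambda-\pi\|\le\varepsilon$, where $\pi$ is the projection of $h$ onto the cone $\{w:w\cdot z_i\ge0\text{ for all }i\in J\}$.*

*Proof.* We have $\|\pi\|\le1$ and $\|h-\pi\|\le1$. The optimality conditions for the projection give

$$
\pi=h+\sum_{i\in J}\alpha_iz_i,\qquad\alpha_i\ge0,\qquad\alpha_i\,(\pi\cdot z_i)=0.\tag{9}
$$

By (5), there is $t_0=t_0(n,\ell,\eta)$ such that $w_t\cdot z_i>0$ for all $i\in J$ and $t\ge t_0$. Define

$$
d_t=w_t-\Big(\sum_{j<t}\lambda_j\Big)\pi,\qquad Y=\max_{t\le T}\|d_t\|,\qquad B=\sum_{t,i}b_{t,i}.
$$

Each GD step has length at most $G=\eta g(0)$. Moreover,

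$$
\lambda_t+\sum_ib_{t,i}\le5\,w^*\cdot(w_{t+1}-w_t).
$$

It follows that $\|d_{t+1}-d_t\|\le6G$ and $B\le5\|w_T\|\le5(\Lambda+Y)$. The assumed decomposition also gives $\sum_t\|d_{t+1}-d_t\|\le\Lambda+B+\omega$.

For $t\ge t_0$, (9) gives $d_t\cdot(h-\pi)=-\sum_i\alpha_i\,w_t\cdot z_i\le0$. Whenever $b_{t,i}>0$, we have $d_t\cdot z_i\le w_t\cdot z_i\le\omega$. Therefore

$$
d_t\cdot(d_{t+1}-d_t)\le\omega\sum_ib_{t,i}+Y\|\zeta_t\| .
$$

Expanding $\|d_{t+1}\|^2$ and summing from $t_0$,

$$
Y^2\le(6Gt_0)^2+2\omega(B+Y)+6G(\Lambda+B+\omega).
$$

For $R_0\ge1$, the ratio $y=Y/\Lambda$ thus satisfies $y^2\le C(1+y)/R_0$, where $C$ depends only on $G$ and $t_0$. A sufficiently large $R_0$ forces $y\le\varepsilon$. ∎

To define the distribution, identify $\mathcal H$ with $\mathbb R^2\oplus L^2[0,1]$. For $x$ on the circle $\mathbb R/\mathbb Z$, let $\xi(x)$ be the sawtooth function $y\mapsto\{y-x\}-\frac12$, where $\{\cdot\}$ denotes the fractional part. Direct integration gives

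$$
\xi(x)\cdot\xi(x')=\Gamma(x-x'),\qquad\Gamma(x)=\tfrac12\big(\{x\}^2-\{x\}+\tfrac16\big).
$$

Define the *circle examples* $z(x)=\frac13(2e_2-e_1)+\xi(x)$. They have norm less than one, and margin greater than $1/5$ with respect to $w^*=(e_1+e_2)/\sqrt2$.

**Lemma 5.** *Let $(x_i)_{i\in V}$ be distinct points of the circle, with $1\le|V|\le n/7$. Let $\pi=De_1+\sum_{i\in V}a_iz(x_i)$, where $D\ge6/7$ and $a_i\ge0$. Suppose that $\pi\cdot z(x_i)\ge0$ for all $i\in V$, with equality whenever $a_i>1/n$. Then $\pi\cdot z(x)\le-1/(600n^2)$ on a set of measure at least $1/16$.*

*Proof.* Let $A=\sum_ia_i$ and

$$
f(x)=\pi\cdot z(x)=\text{const}+\sum_ia_i\Gamma(x-x_i).
$$

Since $0\le f(x_i)\le A-D/3$, we have $A\ge2/7$. Call $i$ *heavy* if $a_i>1/n$ and $a_i\ge A/(4n)$. The other indices have total weight at most $1/7+A/4\le3A/4$.

On $\mathbb R$, the function $f(x)-Ax^2/2$ is concave, and its slope drops by $a_i$ at $x_i$. For heavy $i$ we have $f(x_i)=0$. So for one of the two signs,

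$$
f(x_i\pm y)\le-\frac{a_i}2y+\frac A2y^2\qquad\text{for all }y\ge0 .
$$

Hence $f<0$ on an open arc of length $a_i/A$ adjacent to $x_i$. On the middle half of this arc,

$$
f\le-\frac{3a_i^2}{32A}\le-\frac{3A}{512n^2}\le-\frac1{600n^2}.
$$

Such an arc contains no $x_j$, so each point of the circle lies in at most two arcs. The heavy indices have total weight at least $A/4$. The middle halves therefore cover measure at least $\frac12\cdot\frac12\cdot\frac14=\frac1{16}$. ∎

### 5.3 Proof of Theorem 4

The left inequality in (8) says that $H_0(u)\le KH_0(v)$ for $1\le u\le v$. After enlarging $K$, it holds for all $0<u\le v$, because $g(1)\le g\le g(0)$ on $[0,1]$. By (2), the left inequality therefore implies

$$
r_0(t)\le\sqrt K\rho(t)\qquad\text{for all }t>0.\tag{10}
$$

It also implies $g(v)\ge g(1)/(Kv)$ for $v\ge1$, so $\ell$ is unbounded below. This proves the last sentence of the theorem.

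**3 implies 2.** We may assume $m:=\min\{n,\tau\}\ge1$. After enlarging $K$, the right inequality in (8) holds for $\rho(1)\le u\le v$. Put $u=\rho(\tau/m)$, $v=\rho(\tau)$ and $x=g(v)/g(u)$. By (10),

$$
\Delta_0\le\sqrt K\,\frac{g(v)}{g(\theta)}\le\sqrt K\,x .
$$

Since $u/v=1/(mx)$, we have $x\le K(mx)^{-\nu}$. Thus $x=O(m^{-\nu/(1+\nu)})$, and Theorem 1 applies.

**2 implies 1.** Use (1), letting $n\to\infty$ and then $s\to0$.

**1 implies 3.** Suppose (8) fails. With probability $1/10$, let $z$ be a uniformly random circle example. Otherwise let $z=se_1$, where the law of $s\in(0,1]$ is specified below. This distribution is separable by $w^*$.

Let $n=4^k$, and let $V$ index the circle examples in the sample. With probability tending to one, they are distinct and $1\le|V|\le n/7$. We will apply Lemma 4 with $\varepsilon=1/(1000n^2)$. Below, $R$ is a number that we may take as large as we like, depending on $n,\ell,\eta$.

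*Case A: the left inequality fails for every $K$.* Choose $1\le u\le v$ with $H_0(u)\ge RH_0(v)$. Then $v/g(v)\ge R\,u/g(u)\ge R/g(1)$. Set

$$
T=\Big\lceil\frac v{\eta g(v)}\Big\rceil,\qquad s_k^2=\frac{nu}{\tau g(u)}\le\frac nR,\qquad\omega=\rho(\tau).
$$

For large $R$, we have $s_k\le1$ and $\tau\le2v/g(v)$, so $\omega\le2v$. Having chosen $s_k$ for every $k\ge1$, let $s=s_k$ with probability $2^{-k}$. A sample of size $4^k$ contains $s_ke_1$ with probability tending to one.

Take $J=V$ and $h=e_1$. Let $\lambda_te_1$ be the contribution to step $t$ of all examples of the form $se_1$. Let the terms $b_{t,i}z_i$ be the contributions of the circle examples with $w_t\cdot z_i\le\omega$, and let $\zeta_t$ be the rest. Then $\sum_t\|\zeta_t\|\le\tau g(\omega)=\omega$.

Circle examples have a negative $e_1$-coordinate, so $w_t\cdot e_1\le\Lambda$ for all $t\le T$. The example $s_ke_1$ alone therefore gives $\Lambda\ge\frac\tau ns_kg(s_k\Lambda)$. Equivalently, $s_k\Lambda\ge\rho(s_k^2\tau/n)=u$. Hence

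$$
\Lambda\ge\frac u{s_k}=\sqrt{\frac{\tau H_0(u)}n}\ge v\sqrt{\frac Rn}\ge\frac13\sqrt{\frac Rn}\,(1+\omega).
$$

*Case B: the left inequality holds, and the right one fails for all $K,\nu$.* Let $s=1$. For every $R>1$, there is $u\ge1$ with $g(u)\le(1+1/R)\,g(Ru)$. Otherwise, iterating the reverse inequality would give the right inequality in (8).

With $K$ as in (10), set

$$
U=Ru,\qquad c=\frac1{32\sqrt K},\qquad T=\Big\lfloor\frac{cU}{\eta g(U)}\Big\rfloor,\qquad\omega=u .
$$

For large $R$ we have $2cU\ge u$, and so $\tau g(2cU)\le2\tau g(U)\le2cU$. Thus $\rho(\tau)\le2cU$. By (4) and (10), $\|w_t\|\le U$ for all $t\le T$.

Take $J=\{1,\dots,n\}$, $h=\frac1n\sum_iz_i$ and $\lambda_t=\eta g(U)$. The remaining coefficient of $z_i$ in step $t$ is $\frac\eta n(g(w_t\cdot z_i)-g(U))\ge0$. Use it as $b_{t,i}$ if $w_t\cdot z_i\le u$, and otherwise put the term in $\zeta_t$. For large $R$,

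$$
\sum_t\|\zeta_t\|\le\frac\Lambda R\le u,\qquad\Lambda\ge\frac{cU}2\ge\frac{cR}4(1+\omega).
$$

*Conclusion.* In both cases we can ensure $\Lambda\ge\max\{R_0,n\}(1+\omega)$. The choice is not circular, since $R_0$ does not depend on the distribution. As $\Lambda\le5\eta g(0)T$, the chosen times tend to infinity. Lemma 4 gives $\|w_T/\Lambda-\pi\|\le1/(1000n^2)$.

By (9), $\pi$ satisfies the hypotheses of Lemma 5. In Case A, $D=1$ and $a_i=\alpha_i$. In Case B, $D\ge1-|V|/n$ and $a_i=\alpha_i+1/n$. So $w_T$ misclassifies at least $1/16$ of the circle, and $\operatorname{err}(w_T)\ge1/160$. ∎

## A Further Bounds for the Logarithmic Loss

### A.1 Stochastic Gradient Descent

SGD with replacement starts at $w_0=0$ and updates $w_{t+1}=w_t+\eta g(w_t\cdot z_{i_t})z_{i_t}$, with independent uniform indices $i_t$. A uniformly chosen iterate has the rate of Corollary 1, for any number of passes.

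**Proposition 2.** *For the logarithmic loss and every separable distribution, SGD satisfies*

$$
\frac1T\sum_{t<T}\mathbb E\,W(w_t)\le\frac{11}{\sqrt{\eta T}}+\frac{42}{\sqrt n}.
$$

*Proof.* Run SGD on $N=n+1$ examples for $4T$ steps, with iterates $v_t$, and put $\tau'=4\eta T$. Since $ug(u)\le1$ and $g\le1$, each step increases $\|v_t\|^2$ by at most $3\eta$. Let $a_i$ be the final coefficient of $z_i$. Then

$$
\frac\eta N\sum_{t<4T}\sum_{i\le N}\mathbb E[\gamma_ig(v_t\cdot z_i)]=\mathbb E\sum_ia_i\gamma_i=\mathbb E[w^*\cdot v_{4T}]\le\sqrt{3\tau'} .
$$

Let $v_t^{(i)}$ be the run that skips the steps with $i_t=i$. Nonexpansiveness gives $\|v_t-v_t^{(i)}\|\le a_i$. So for every $\omega>0$,

$$
\mathbf 1\{v^{(i)}_t\cdot z_i\le0\}\le a_i/\omega+(1+\omega)\,g(v_t\cdot z_i).
$$

Multiply by $\gamma_i$, average over $i$ and $t$, and take $\omega=\sqrt{\tau'/N}$. By exchangeability,

$$
\frac1{4T}\sum_{t<4T}\mathbb E\,W(v_t^{(N)})\le2\sqrt{3/N}+\sqrt{3/\tau'} .
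$$

The run $v^{(N)}$ is SGD on $n$ examples with independent pauses. By Markov's inequality, it pauses at most $3T$ times with probability at least $1/3$. In that case it visits all of $w_0,\dots,w_{T-1}$ before time $4T$. The average in the proposition is thus at most $12$ times the last display. ∎

### A.2 All times simultaneously

At a slower rate, which we do not claim is tight, the guarantee also covers data-dependent stopping times.

**Proposition 3.** *For the logarithmic loss and every separable distribution, with probability at least $1-\delta$, GD satisfies for all $T\ge1$*

$$
W(w_T)\le\frac{16}{\sqrt{\eta T}}+\frac{48}{n^{1/4}}+\sqrt{\frac{\log(1/\delta)}{2n}} .
$$

*Proof.* Let $\epsilon=n^{-1/4}/8$. Let $\psi$ equal $1$ on $(-\infty,0]$, equal $0$ on $[\epsilon,\infty)$, and be linear in between. Consider the $[0,1]$-valued functions $z\mapsto\gamma(z)\psi(w\cdot z)$ with $\|w\|\le1$. By contraction, this class has Rademacher complexity at most $1/(\epsilon\sqrt n)$ (Shalev-Shwartz and Ben-David, 2014, Lemmas 26.9 and 26.10). By Mohri et al. (2018, Theorem 3.3), with probability at least $1-\delta$, all such $w$ satisfy

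$$
W(w)\le\frac1n\sum_i\gamma_i\mathbf 1\{w\cdot z_i\le\epsilon\}+\frac2{\epsilon\sqrt n}+\sqrt{\frac{\log(1/\delta)}{2n}} .
$$

By (4), we may take $w=w_T/(16\sqrt\tau)$. If $w\cdot z_i\le\epsilon$, then $g(w_T\cdot z_i)\ge1/(1+16\epsilon\sqrt\tau)$. By (5), the first term is therefore at most $16/\sqrt\tau+256\epsilon$. ∎

## B Minimax Lower Bounds and Table 1

***Minimax lower bounds.*** Fix $\kappa\ge0$ and let $d=\lfloor n^{2/(2+\kappa)}\rfloor$. Draw independent uniform signs $b_1,\dots,b_d$. Give each labeled example $(e_j,b_j)$ probability $1/(2n)$, and give the remaining mass to $(e_0,1)$. The separator

$$
w^*=\frac1{\sqrt2}\Big(e_0+\frac1{\sqrt d}\sum_jb_je_j\Big)
$$

satisfies $\mathbb E\gamma^{-\kappa}\le2^{\kappa/2}\big(1+d^{1+\kappa/2}/(2n)\big)\le2^{1+\kappa}$.

Each $e_j$ is unseen with probability at least $1/2$, and any learner then mislabels it with probability at least $1/2$. Averaged over the signs, the zero-one error is at least $d/(8n)=\Omega(n^{-\kappa/(2+\kappa)})$. For $\kappa=0$ we have $d=n$, and the weighted error is at least $1/(8\sqrt{2n})$.

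***Logarithmic and polynomial tails.*** Suppose $g(u)=\Theta((1+u)^{-1-\alpha})$ on $[0,\infty)$, with $\alpha\ge0$. Then the doubling condition of Theorem 2 holds. Also $\rho(t)=O(t^{1/(2+\alpha)})$ for all $t$, with a matching lower bound for $t\ge1$.

For $\tau\ge n$, (2) gives $r_0(\tau)=\Theta(\sqrt\tau)$, which yields the weighted-error entries. For $\kappa>0$,

$$
\frac{\rho(s^{2+\kappa}\tau)}{sn\theta}=O\Big(s^{\frac{\kappa-\alpha}{2+\alpha}}\,n^{-\frac{1+\alpha}{2+\alpha}}\Big),
$$

and this is tight on $I_\kappa$ once $\tau\ge n^{1+2/\kappa}$. The right-hand side is largest at $s=1$ if $\alpha\le\kappa$, and at $s=n^{-1/\kappa}$ otherwise. Theorems 1 and 2 give the zero-one entries.

***Logistic loss.*** Here $\rho(t)=\Theta(\log(1+t))$, and $r_0(\tau)=\Theta(\sqrt\tau)$ for $\tau\ge1$. This gives the weighted-error entry. For $\kappa>0$ and $\tau\ge n\ge2$,

$$
\Delta_\kappa\le n^{1/\kappa-1}\frac{\rho(\tau)}{\rho(\tau/n)}=O(n^{1/\kappa-1}\log n).
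$$

Conversely, take $s=n^{-1/\kappa}$ and $T=\lceil n^{1+2/\kappa}/\eta\rceil$. Then $u=\Theta(1)$, so Lemma 3 applies with $K=O(1)$ and $\delta=\Omega(\min\{1,n^{1/\kappa-1}/\log n\})$.
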